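# A SHORT PROOF OF STRONG CONVERGENCE FOR THE SELF-ADAPTIVE HYBRID STEEPEST DESCENT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the variational inequality for a strongly monotone, boundedly Lipschitz continuous operator on a real Hilbert space, posed over the nonempty fixed point set of a nonexpansive mapping. He, Liu and Qin showed that their self-adaptive hybrid steepest descent algorithm converges strongly to the solution when its parameters $\lambda_n\in(0,1)$ tend to zero, have a divergent sum, and either have bounded variation or satisfy $\lambda_{n+1}/\lambda_n\to1$. We give a short, self-contained proof of this theorem, based on a running mean of the iterates. The proof needs neither asymptotic regularity nor the demiclosedness principle, and it yields the existence of the solution as a by-product.

**Keywords.** Variational inequality; Hybrid steepest descent algorithm; Self-adaptive step size; Nonexpansive mapping; Weighted mean.

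**AMS Subject Classification:** 47J20, 47H09, 47J25.

## 1. INTRODUCTION

Throughout, $\mathscr H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given a nonempty closed convex set $C\subset\mathscr H$ and an operator $F:\mathscr H\to\mathscr H$, the variational inequality problem, which goes back to Stampacchia [1], asks for a point $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

When $C$ is the fixed point set $Fix(T)$ of a nonexpansive mapping $T$, the hybrid steepest descent (HSD) method of Deutsch and Yamada [2] and Yamada [3] replaces projections onto $C$ by evaluations of $T$. For strongly monotone $F$, it was studied further by Xu and Kim [4] in the Lipschitz case and by He and Xu [5] in the boundedly Lipschitz case. He, Liu and Qin [6] then gave a step size rule that requires none of the constants of $F$, and proved strong convergence in [6, Theorem 3.2].

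The proof in [6] follows the pattern that is standard for Halpern's iteration; see Wittmann [7], the textbook account [8, Theorem 30.1] and its recent formalization [9]. Besides the boundedness of the iterates $x_n$, it has four parts:

- (a) a separate existence theorem for $x^*$, taken from [5];
- (b) a contraction estimate for consecutive iterates, which gives $\|x_{n+1}-x_n\|\to0$ and then $\|x_n-Tx_n\|\to0$ (asymptotic regularity);
- (c) the demiclosedness principle, which gives $\limsup_n\langle Fx^*,x^*-x_n\rangle\le0$;
- (d) a recursion for $\|x_n-x^*\|^2$.

The shortest alternative we know is due to Aoyama and Kimura [10], who use a technique of Suzuki [11]. For globally Lipschitz $F$, they deduce the convergence of the HSD method from that of Halpern's iteration. This moves (b) and (c) into the theorem quoted, and (a) is still needed.

Our purpose is to prove [6, Theorem 3.2], under the same hypotheses, without (a), (b) and (c). The term that obstructs the recursion (d) is affine in $x_n$. Solving the recursion therefore evaluates this term at a weighted mean $m_n$ of the iterates, and only $m_n$ has to be located. The inequality behind (d), written at an arbitrary point instead of a fixed point, does this too. The only external result we use is that a bounded sequence in $\mathscr H$ has a weakly convergent subsequence.

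Several ingredients are borrowed. The boundedness argument is a condensed form of the one in [6]. Finding fixed points as weak limits of means is the idea of the nonlinear ergodic theorems of Baillon [12] and of Brézis and Browder [13]. Bruck [14] used weighted means for monotone variational inequalities, and the last step of our proof uses Minty's device [15]. Means with other weights appear in [6, Theorem 3.3], but only after convergence has been proved. Our contribution is to let the recursion (d) choose the weights, so that one lemma gives both existence and strong convergence. We have not found this argument in the literature.

Section 2 contains the definitions and the averaging lemma. Section 3 recalls the algorithm and proves the theorem.

## 2. PRELIMINARIES

**Definition 2.1.** Let $T,F:\mathscr H\to\mathscr H$.

(i) $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in\mathscr H$.

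(ii) $F$ is *boundedly Lipschitz continuous* if its restriction to each bounded set is Lipschitz continuous.

(iii) $F$ is *strongly monotone* if, for some $\eta>0$, we have $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y\in\mathscr H$.

**Remark 2.2.** Let $T$ be nonexpansive. For each $z\in\mathscr H$, the function

$$\varphi_z(x)=\|x-Tz\|^2-\|x-z\|^2=2\langle x,z-Tz\rangle+\|Tz\|^2-\|z\|^2$$

is affine and weakly continuous, and

$$Fix(T)=\{x:\varphi_z(x)\le0\text{ for all }z\in\mathscr H\}.\tag{2.1}$$

The inclusion $\subset$ follows from nonexpansiveness, and $\supset$ follows by taking $z=x$. In particular, $Fix(T)$ is closed and convex. This description is well known; see [8, Proposition 4.23].

For $\psi=0$, the next lemma is a familiar fact about real sequences (see, e.g., [16]).

**Lemma 2.3.** *Let $t_n\in(0,1)$ with $\sum_nt_n=\infty$, let $x_n\in\mathscr H$, and define*

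$$m_1=x_1,\qquad m_{n+1}=(1-t_n)m_n+t_nx_n.\tag{2.2}$$

*Suppose that an affine function $\psi:\mathscr H\to\mathbb R$ and real numbers $b_n$ satisfy*

$$b_{n+1}+t_n\psi(x_n)\le(1-t_n)b_n+o(t_n)+c_n,$$

*where $c_n\ge0$ and $\sum_nc_n<\infty$. Then $\limsup_n\,(b_n+\psi(m_n))\le0$.*

*Proof.* Since $\psi$ is affine, $a_n=b_n+\psi(m_n)$ satisfies $a_{n+1}\le(1-t_n)a_n+o(t_n)+c_n$. Given $\varepsilon>0$, choose $N$ so that $\sum_{n\ge N}c_n\le\varepsilon$ and $a_{n+1}-\varepsilon\le(1-t_n)(a_n-\varepsilon)+c_n$ for $n\ge N$. Iterating gives

$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^n(1-t_k)+\varepsilon.$$

The product tends to zero, so $\limsup_na_n\le2\varepsilon$. □

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $a^+=\max\{a,0\}$. Constants in $O(\cdot)$ are independent of $n$.

## 3. MAIN RESULTS

We first recall the algorithm of [6]. For $x\ne y$, put

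$$r(x,y)=\frac{\langle Fx-Fy,x-y\rangle}{\|x-y\|^2},\qquad\ell(x,y)=\frac{\|Fx-Fy\|}{\|x-y\|}.$$

**Algorithm 3.1.** (He, Liu and Qin [6])

*Step 1:* Take distinct points $x_0,x_1\in\mathscr H$. Set $\eta_0=r(x_1,x_0)$, $L_0=\ell(x_1,x_0)$ and $n=1$.

*Step 2:* Put $u_n=T^{n-1}x_0$. If $x_n=u_n$, keep $\eta_n=\eta_{n-1}$ and $L_n=L_{n-1}$. Otherwise set

$$\eta_n=\min\{\eta_{n-1},r(x_n,u_n)\},\qquad L_n=\max\{L_{n-1},\ell(x_n,u_n)\}.$$

*Step 3:* With $\mu_n=\eta_n/L_n^2$ and $\lambda_n\in(0,1)$, compute

$$x_{n+1}=T(x_n-\lambda_n\mu_nFx_n).\tag{3.1}$$

Increase $n$ by one and go back to Step 2.

**Theorem 3.2.** *Let $T:\mathscr H\to\mathscr H$ be nonexpansive with $Fix(T)\ne\emptyset$, and let $F:\mathscr H\to\mathscr H$ be boundedly Lipschitz continuous and strongly monotone. Suppose that the numbers $\lambda_n\in(0,1)$ satisfy*

(i) $\lambda_n\to0$;

(ii) $\sum_n\lambda_n=\infty$;

(iii) $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$ *or* $\lambda_{n+1}/\lambda_n\to1$.

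*Then problem (1.1) with $C=Fix(T)$ has exactly one solution $x^*$, and the iterates of Algorithm 3.1 converge strongly to $x^*$.*

*Proof.* Replacing $F$ by $F/\eta$ multiplies $\mu_n$ by $\eta$ and changes neither the iterates nor problem (1.1). So we may assume $\eta=1$. Then $1\le\eta_n\le\eta_0\le L_0\le L_n$. Hence $\mu_n\le1$, and $t_n:=\lambda_n\mu_n$ lies in $(0,1)$. Also, $\{\mu_n\}$ is nonincreasing.

**Boundedness.** The orbit $\{u_n\}$ is bounded because $T$ is nonexpansive and has a fixed point. Thus $M=\sup_n\|Fu_n\|$ is finite. Write $d=x_n-u_n$ and $g=Fx_n-Fu_n$. The definitions of $L_n$, $\mu_n$ and $\eta_n$ give $t_n\|g\|^2\le\eta_n\|d\|^2\le\langle g,d\rangle$, so

$$\|d-t_ng\|^2\le\|d\|^2-t_n\langle g,d\rangle\le(1-t_n)\|d\|^2.$$

Since $\sqrt{1-t_n}\le1-t_n/2$, it follows that

$$\|x_{n+1}-u_{n+1}\|\le\|d-t_ng\|+t_nM\le\Big(1-\frac{t_n}2\Big)\|d\|+t_nM\le\max\{\|x_n-u_n\|,2M\}.$$

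By induction $\{x_n\}$ is bounded, and hence so is $\{Fx_n\}$.

Let $L$ be a Lipschitz constant of $F$ on a ball containing all $x_n$ and $u_n$. Then $L_n\le L$, so $\lambda_n/L^2\le t_n\le\lambda_n$. Thus $t_n\to0$ and $\sum_nt_n=\infty$. Since $\mu_{n+1}\le\mu_n\le1$, we also have

$$t_{n+1}-t_n\le\delta_n:=(\lambda_{n+1}-\lambda_n)^+.\tag{3.2}$$

By (iii), $\delta_n$ is either summable or $o(t_n)$.

**Averaging.** Define $m_n$ by (2.2). For each $z\in\mathscr H$, (3.1) and nonexpansiveness give

$$\|x_{n+1}-Tz\|^2\le\|x_n-z\|^2-2t_n\langle Fx_n,x_n-z\rangle+O(t_n^2).\tag{3.3}$$

First take $z=q\in Fix(T)$. Strong monotonicity turns (3.3) into

$$\|x_{n+1}-q\|^2+2t_n\langle Fq,x_n-q\rangle\le(1-t_n)\|x_n-q\|^2+O(t_n^2).$$

Lemma 2.3, with $b_n=\|x_n-q\|^2$, yields

$$\limsup_{n\to\infty}\big(\|x_n-q\|^2+2\langle Fq,m_n-q\rangle\big)\le0,\quad\forall q\in Fix(T).\tag{3.4}$$

Now take any $z$, and let $h_n=\|x_n-Tz\|^2$, a bounded sequence. By (3.3), $h_{n+1}+\varphi_z(x_n)\le h_n+O(t_n)$. Multiplying by $t_n$ and using (3.2), we get

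$$t_{n+1}h_{n+1}+t_n\varphi_z(x_n)\le(1-t_n)t_nh_n+O(t_n^2+\delta_n).$$

Lemma 2.3, with $b_n=t_nh_n\ge0$, yields

$$\limsup_{n\to\infty}\varphi_z(m_n)\le0,\quad\forall z\in\mathscr H.\tag{3.5}$$

**Conclusion.** The means $m_n$ are convex combinations of the iterates, so they are bounded. Let $p$ be the weak limit of any weakly convergent subsequence. By (3.5) and (2.1), $p\in Fix(T)$. By (3.4), $\langle Fq,p-q\rangle\le0$ for all $q\in Fix(T)$. For $x\in Fix(T)$ and $s\in(0,1)$, take $q=p+s(x-p)\in Fix(T)$, divide by $s$, and let $s\to0$. This gives $\langle Fp,x-p\rangle\ge0$, so $p$ solves (1.1).

Any two solutions $p,p'$ satisfy $\|p-p'\|^2\le\langle Fp-Fp',p-p'\rangle\le0$. Hence there is exactly one solution $x^*$, and $m_n\rightharpoonup x^*$. Now (3.4) with $q=x^*$ gives $x_n\to x^*$. □

**Remark 3.3.** Condition (iii) is used only to ensure that $\delta_n$ is summable or $o(\lambda_n)$. Theorem 3.2 therefore remains true if the second alternative in (iii) is weakened to $\limsup_n\lambda_{n+1}/\lambda_n\le1$. A one-sided condition of the same kind is imposed on the weights in [13, Theorem 1].
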